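# Finding an Influential Variable with O(log n) Membership Queries: A Constructive Kahn–Kalai–Linial Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the theorem of Kahn, Kalai and Linial, every balanced Boolean function of $n$ variables has a variable of influence $\Omega(\log n/n)$ under the uniform distribution. Locating one by measuring the influences separately takes about $n^2$ queries. We show that $O(\log n)$ membership queries find such a variable with probability $0.9$. For any nonconstant target $f$ with at most $r$ relevant variables, the same algorithm reaches influence $\Omega(\mathrm{Var}(f)\log r/r)$, using in addition an expected $O(1/\mathrm{Var}(f))$ uniform random examples. It comes from an algorithmic form of Talagrand's inequality. For balanced targets, the total number of queries and examples is optimal up to a constant factor. So is the influence reached: for a large enough constant $C$, finding a variable of influence $C\log n/n$ takes $\Omega(n/\log n)$ queries and examples, even when one is promised to exist. As an application, $O(n)$ queries find, with probability $2/3$, a coalition of $O(n/\log n)$ variables that forces a given balanced monotone function to 1 on 99% of the instances.

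## 1 Introduction: Terminology and Strategy

A learner who faces many variables wants to be shown those that matter. Guijarro, Tarui and Tsukiji [10] studied this as a task of its own in the PAC model with membership queries. Their basic tool is a binary search, which turns two instances with different labels into a relevant variable at the cost of $\log n$ queries.

A relevant variable may still have a negligible effect, so the last of their algorithms aims at variables of high influence. It rests on the isoperimetric bound used by Ben-Or and Linial [1], which guarantees influence of order $1/r$ for a balanced target with $r$ relevant variables. The correct order is $\log r/r$, by the theorem of Kahn, Kalai and Linial [12]. This paper shows that, up to a constant factor, such a variable costs no more than one binary search.

We first fix the notation. The target $f:\{0,1\}^n\to\{0,1\}$ is nonconstant, $n\ge2$, and $X$ is the set of variables. We call $f$ *balanced* if $1/3\le\mathrm{Prob}\{f=1\}\le2/3$. For an instance $A$ and $W\subseteq X$, the instance $A^W$ is obtained by flipping the variables in $W$. A membership query returns $f(A)$ for a chosen $A$, and a random example is $(A,f(A))$ for a random $A$. Unless stated otherwise, random instances and random subsets are uniform and independent. We write $\log$ for the logarithm to base 2.

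**Definition 1.** *A variable $x$ is* sensitive *at $A$ if $f(A)\ne f(A^{\{x\}})$. Its* influence *$\mathrm{Inf}(x)$ is the probability that it is sensitive at a random instance. It is* relevant *if $\mathrm{Inf}(x)>0$. The* total influence *is $I=\sum_x\mathrm{Inf}(x)$.*

**Definition 2.** *A* witness *is a pair of instances with different labels. We write $v=2\mathrm{Var}(f)$ for the probability that two random instances form a witness.*

Put $\psi(\mu)=\mu/(1+\ln(1/\mu))$ and $\psi(0)=0$. Talagrand's inequality [15] states that

$$\sum_x\psi(\mathrm{Inf}(x))=\Omega(v).$$

It implies the Kahn–Kalai–Linial bound $\max_x\mathrm{Inf}(x)=\Omega(v\log r/r)$.

Our main result turns the terms of this inequality into output probabilities. For every $T$ above an absolute constant, we give a procedure with two random examples and $O(T+\log n)$ membership queries such that

$$\mathrm{Prob}\{\text{some variable is output}\}=\Omega(v),\qquad
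\mathrm{Prob}\{x\text{ is output}\}\le\frac{\mathrm{Inf}(x)}{T}+\psi(\mathrm{Inf}(x))$$

for every $x$ (Theorem 1). Summing over $x$ and letting $T\to\infty$ gives Talagrand's inequality. Taking $T$ of order $\log n$ and repeating until there is an output finds a variable of influence $\Omega(v\log r/r)$ with probability $0.9$ (Theorem 2). Section 5 treats known product distributions on Boolean instances and coalitions for monotone targets. Section 6 proves the lower bounds and shows that plain random binary search does not suffice.

Earlier algorithmic work mostly estimates influences. Estimating the total influence of a general function takes $\Omega(n/I)$ queries [14], and testing the maximum influence also requires a linear dependence on $n$ in general [16]. Iyer, Tal and Whitmeyer [11] sample variables by their normalized influences, which are the quantities behind Talagrand's inequality. They first estimate these quantities, at a cost polynomial in the number of candidates. Chakrabarty and Seshadhri [4] run binary search along random walks to find sensitive edges for monotonicity testing. We know of no earlier algorithm that attains the Kahn–Kalai–Linial bound for all balanced targets with $o(n)$ queries.

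Our algorithm does not estimate the influence of its output. Its guarantee comes from the way the output is distributed. Random binary search between two random instances returns $x$ with probability at most $\mathrm{Inf}(x)$, and this yields only influence $\Omega(v/r)$.

To gain the logarithm, we search two witnesses at once and allow the search to backtrack. The resulting walk follows a flow with unit capacities, so its first $T$ positions together put no more load on a state than its capacity. Stopping at a random time therefore gains a factor $T$. With constant probability, the stopping point offers one of two things:

- a *turn*, from which binary search can start without losing the factor $T$;
- a variable that is sensitive at two correlated instances, which is unlikely for a variable of small influence.

We use binary search in the following randomized form.

```
Procedure BinSearch
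  Input: An instance K and a set P with f(K) ≠ f(K^P).
  Output: A variable, or nothing.
  Do ⌈2 log n⌉ times
    Choose a random subset R of P.
    If f(K^R) ≠ f(K) then set P := R,
    else set K := K^R and P := P − R.
  EndDo
  If P has exactly one element then output it.
EndProc
```

**Lemma 1.** *BinSearch uses $O(\log n)$ membership queries and outputs a variable with probability at least $1/2$.*

*Proof.* The pair $(K,K^P)$ remains a witness, so $P$ never becomes empty. Give each variable in advance a string of $\lceil2\log n\rceil$ fair bits, whose $j$th bit decides its membership in $R$ in round $j$. All variables in the final $P$ have the same string. The strings are pairwise distinct with probability at least $1-\binom n2/n^2\ge1/2$. ∎

## 2 Searching from Turns

This section identifies starting points for binary search that can be used at all distances simultaneously, without counting any sensitive edge twice.

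**Definition 3.** *For disjoint sets $P$ and $Q$, the* square *$(K,P,Q)$ has corners $K,K^P,K^Q,K^{P\cup Q}$. It is* regular *if*
$$f(K)+f(K^{P\cup Q})=f(K^P)+f(K^Q).$$
*The triple $(K,P,Q)$ is a* turn *if $f(K^P)\ne f(K)$ and $f(K^Q)\ne f(K)$.*

The labels on a square form a Boolean function of two bits. The square is regular exactly when this function depends on at most one of the bits. Otherwise, either one corner differs from the other three, or the function is a parity or its negation. In both cases some corner $K'$ gives a turn $(K',P,Q)$.

**Definition 4.** *A* random path *consists of a random instance $Z$ and independent uniform times $\tau(x)\in(0,1]$ for $x\in X$. Let $Z(s)$ be $Z$ with the variables of time at most $s$ flipped. An interval $(s,s']$ is* crossing *if $f(Z(s))\ne f(Z(s'))$. It is* dyadic *if it has the form $(j2^{-k},(j+1)2^{-k}]\subseteq(0,1]$ for integers $j,k\ge0$.*

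**Lemma 2.** *Fix a dyadic interval $J=(s,s']$. When $J$ is crossing, BinSearch on $(Z(s'),\tau^{-1}(J))$ can be run using only the times in $J$ as its coins. If this run outputs $x$, then $x$ is sensitive at $Z(\tau(x))$, and every dyadic subinterval of $J$ containing $\tau(x)$ is crossing.*

*Proof.* Condition on $Z(s')$, on the set $\tau^{-1}(J)$, and on the times of all other variables. The remaining times are independent and uniform in $J$. In each round let $R$ consist of the variables whose times lie in the right half of the current interval. Given the past, this is a uniform subset of the current $P$. The search then moves to the unique crossing half.

If the output is $x$, the last interval is crossing and contains no time except $\tau(x)$. Hence $x$ is sensitive at $Z(\tau(x))$, and all smaller dyadic intervals containing $\tau(x)$ are crossing too. ∎

For $k\ge0$ consider the following experiment. Choose a random $K$. Independently put each variable into $P$ with probability $2^{-k-1}$, into $Q$ with probability $2^{-k-1}$, and into neither otherwise. If $(K,P,Q)$ is a turn, run BinSearch on $(K,P)$. Let $\beta_k(x)$ be the probability that the experiment outputs $x$.

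**Lemma 3.** *Every variable $x$ satisfies $\sum_{k\ge0}2^k\beta_k(x)\le\mathrm{Inf}(x)$.*

*Proof.* Take a random path. For a dyadic interval $J=(s,s']$ of length $2^{-k}$ with midpoint $m$, the triple
$$\bigl(Z(m),\ \tau^{-1}((s,m]),\ \tau^{-1}((m,s'])\bigr)$$
is distributed as $(K,P,Q)$. It is a turn exactly when both halves of $J$ are crossing, and then $J$ itself is not crossing. In that case run the search on the left half as in Lemma 2. Let $E_J$ be the event that the output is $x$, so $\mathrm{Prob}(E_J)=\beta_k(x)$.

On $E_J$, the interval $J$ is the smallest dyadic interval that contains $\tau(x)$ and is not crossing. Thus the events $E_J$, over dyadic intervals of all lengths, are disjoint. Each implies that $x$ is sensitive at the uniform instance $Z(\tau(x))$. Since there are $2^k$ dyadic intervals of length $2^{-k}$, the claim follows. ∎

## 3 Walking on Double Witnesses

This section builds the backtracking search. Its conservation law is a local, integer-valued version of the interpolation formula for the variance used in semigroup proofs of Talagrand's inequality (see [5]). Following cancelling terms from one to the next is the idea of the involution principle of Garsia and Milne [9]. Backtracking also appears in noisy binary search [7], where it serves to correct errors.

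**Definition 5.** *A* state *of level $\ell\ge0$ is a tuple*
$$\sigma=(A;\ W_0,\dots,W_\ell;\ d_1,\dots,d_\ell),$$
*where $A$ is an instance, $X\supseteq W_0\supseteq\dots\supseteq W_\ell$, and $d_k\in\{0,1\}$. We associate with it*
$$W=W_\ell,\qquad U=\bigcup_{k:\,d_k=1}(W_{k-1}-W_k),\qquad B=A^U.$$
*Its* sign *and* weight *are*
$$\phi(\sigma)=\bigl(f(A)-f(A^W)\bigr)\bigl(f(B)-f(B^W)\bigr),\qquad
w(\sigma)=2^{-2n}\prod_{k=0}^{\ell-1}2^{-|W_k|}.$$

The sign lies in $\{-1,0,1\}$. It is nonzero exactly when $(A,A^W)$ and $(B,B^W)$ are both witnesses. At level 0 we have $B=A$, so the sign is never negative.

For fixed $\ell$ and fixed bits $d=(d_1,\dots,d_\ell)$, the weights form a probability distribution. Under it, $A$ is a random instance, $W_0$ is a random subset of $X$, and each $W_{k+1}$ is a random subset of $W_k$. In particular, the variables belong to $W_k$ independently with probability $2^{-k-1}$.

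**Definition 6.** *A state $\sigma$ of level $\ell$ and an ordered partition $(P,Q)$ of its set $W$, with empty parts allowed, determine a* cell *$\Gamma$ of level $\ell$.*

- *Its* upper members *are the distinct states obtained from $\sigma$ by replacing $A$ with $A$, $A^P$, $A^Q$ or $A^W$.*
- *Its* lower members *are obtained by extending each upper member with $(W_{\ell+1},d_{\ell+1})=(P,1)$ or $(Q,0)$.*
- *Its* entrances *are the positive upper members and the negative lower members.*
- *Its* exits *are the negative upper members and the positive lower members.*

*The cell is* regular *if both of its squares, $(A,P,Q)$ and $(B,P,Q)$, are regular.*

All upper members determine the same cell with the partition $(P,Q)$. A state is an upper member of exactly $2^{|W|}$ cells. A state of level at least 1 is a lower member of exactly one cell, since its last two sets and its last bit determine $(P,Q)$. The lower members of $\Gamma$ have the common weight
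$$w(\Gamma)=w(\sigma)2^{-|W|}.$$

**Lemma 4.** *Every cell has equally many entrances and exits. A regular cell has two further properties.*

1. *Its nonzero lower members all have the same sign.*
2. *If it has a nonzero lower member, then every positive upper member satisfies $f(A^P)=f(B^P)\ne f(A^Q)$.*

*Proof.* Fix an upper member. For $p,q\in\{1,-1\}$, flip $P$ if $p=-1$ and flip $Q$ if $q=-1$. Let $g(p,q)$ and $h(p,q)$ be the labels obtained by applying these flips to $A$ and $B$, respectively. Write
$$g=a_0+a_1p+a_2q+a_3pq,\qquad h=b_0+b_1p+b_2q+b_3pq.$$
The upper member indexed by $(p,q)$ and its extensions by $(P,1)$ and $(Q,0)$ have the respective signs
$$\begin{aligned}
(g(p,q)-g(-p,-q))\,(h(p,q)-h(-p,-q))&=4(a_1p+a_2q)(b_1p+b_2q),\\
(g(p,q)-g(-p,q))\,(h(p,-q)-h(-p,-q))&=4(a_1+a_3q)(b_1-b_3q),\\
(g(p,q)-g(p,-q))\,(h(p,q)-h(p,-q))&=4(a_2+a_3p)(b_2+b_3p).
\end{aligned}$$
Their averages over $(p,q)$ are
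$$4(a_1b_1+a_2b_2),\qquad 4(a_1b_1-a_3b_3),\qquad 4(a_2b_2+a_3b_3).$$
The first is the sum of the other two. Every upper member is indexed equally often, even when a part is empty. So the upper signs and the lower signs have the same sum, which proves the first assertion.

In a regular cell, $a_3=b_3=0$ and $a_1a_2=b_1b_2=0$. The lower signs are then $4a_1b_1$ and $4a_2b_2$, and at most one of these two numbers is nonzero. This proves property 1.

For property 2, let the fixed upper member be positive, so that $f(A)=f(B)\ne f(A^W)=f(B^W)$. Regularity gives $f(A^P)+f(A^Q)=1$. If $a_1b_1\ne0$, neither $g$ nor $h$ depends on $q$, and $f(A^P)=f(A^W)=f(B^W)=f(B^P)$. If $a_2b_2\ne0$, neither depends on $p$, and $f(A^P)=f(A)=f(B)=f(B^P)$. ∎

Thus a walk that enters a cell can always leave it.

```
Procedure Step
  Input: A state σ of nonzero sign.
  Output: A cell Γ and a new state of nonzero sign.
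  If σ is positive then Do
    Choose a fresh random subset P of W and set Q := W − P.
    Let Γ be the cell determined by σ and (P,Q).
  EndDo
  Else let Γ be the cell having σ as a lower member.
  Query the corners of the two squares of Γ.
  Output Γ and a uniformly random exit of Γ.
EndProc
```

A step takes at most eight queries. If the sets are kept on a stack, it takes $O(n)$ time.

Draw a state $\sigma_0$ of level 0 according to its weight. It is positive with probability $v$. In that case the *walk* starts, and Step applied to $\sigma_t$ produces $\Gamma_t$ and $\sigma_{t+1}$ for $t=0,1,\dots$. Otherwise there is no walk and nothing is visited. The level of $\sigma_t$ is at most $t$.

**Lemma 5.** *Over the whole walk, the expected number of visits to a state $\sigma$ is at most $w(\sigma)$. The expected number of visits to a cell $\Gamma$ with $u$ upper members is at most $\frac32u\,w(\Gamma)$.*

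*Proof.* We prove by induction on $j$ that the bound on states holds for visits at times $0,\dots,j$. This is clear for $j=0$. Assume it for $j$.

A positive upper member $\sigma$ of $\Gamma$ chooses that cell with probability $2^{-|W|}$. So it contributes at most $w(\sigma)2^{-|W|}=w(\Gamma)$ expected visits to $\Gamma$ by time $j$. A negative lower member contributes at most its own weight, which is also $w(\Gamma)$. There are as many exits as entrances, and the exit is chosen uniformly. Hence each exit receives at most $w(\Gamma)$ expected visits from $\Gamma$ by time $j+1$.

A positive state of level at least 1 is an exit of just one cell, whose weight equals its own. A negative state $\sigma$ is an exit of $2^{|W|}$ cells, each of weight $w(\sigma)2^{-|W|}$. States of these two kinds are not visited at time 0. A state of level 0 is never an exit. This completes the induction.

Finally, a cell has $3u$ members, and at most half of them are entrances. Each entrance contributes at most $w(\Gamma)$ expected visits. ∎

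**Lemma 6.** *In every walk, at least half of $\sigma_0,\dots,\sigma_{T-1}$ are positive. The number of $t<T$ with $\sigma_t$ positive and $\sigma_{t+1}$ negative is at most one more than the number of $t<T$ with $\Gamma_t$ irregular.*

*Proof.* For $t\ge1$, the level of $\Gamma_t$ minus the level of $\Gamma_{t-1}$ equals $\phi(\sigma_t)$. Levels are nonnegative, $\Gamma_0$ has level 0, and $\sigma_0$ is positive. This gives the first claim.

A change from a negative to a positive state uses two lower members of opposite signs. By Lemma 4 it occurs only in an irregular cell. The two kinds of sign change alternate, which gives the second claim. ∎

## 4 Extracting an Influential Variable

This section stops the walk and converts its position into a variable. We use two published results. The Fourier coefficients of a real function $G$ on the subsets of a finite set are $\hat G(R)=\mathrm E_S[G(S)(-1)^{|R\cap S|}]$, and we identify bit strings with subsets. Two uniform strings are *$\rho$-correlated* if one is obtained from the other by flipping each bit independently with probability $(1-\rho)/2$.

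**Lemma 7 (Small-set expansion, see [13, Section 9.5]).** *Let $F$ be a $\{0,1\}$-valued function with mean $\mu$. For $0\le\rho\le1$ and $\rho$-correlated strings $Y,Y'$,*
$$\mathrm{Stab}_\rho(F):=\mathrm E[F(Y)F(Y')]=\sum_R\rho^{|R|}\hat F(R)^2\le\mu^{2/(1+\rho)}.$$

**Lemma 8 (Friedgut, Kalai and Naor [8]).** *There is an absolute constant $0<\eta\le1/100$ with the following property. If a $\{1,-1\}$-valued function $G$ satisfies $\sum_{|R|=1}\hat G(R)^2\ge1-9\eta$, then for some variable $x$ and some fixed sign, $G(S)=\pm(-1)^{|S\cap\{x\}|}$ on at least 99% of the sets $S$.*

Fix this $\eta$ and put $\gamma=\eta/384$. At time $t$, let $A,B,W$ belong to $\sigma_t$. There are three ways to end the walk. Each outputs nothing if its test fails.

**Ending 1.** Form $\Gamma_t$ as in Step, and let $(P,Q)$ be its partition. Choose one of its two squares at random and a random corner $K$ of that square. If $(K,P,Q)$ is a turn, run BinSearch on $(K,P)$.

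**Ending 2.** Choose a random $S\subseteq W$ and put $K=A^S$. Independently put each variable of $W$ into $P$ with probability $1/4$, into $Q$ with probability $1/4$, and into neither otherwise. If $(K,P,Q)$ is a turn, run BinSearch on $(K,P)$.

**Ending 3.** Choose $m_0=\lceil13\ln(8n)\rceil$ random subsets $S_j\subseteq W$. Select $x\in W$ maximizing
$$\Bigl|\sum_{j=1}^{m_0}(-1)^{f(A^{S_j})+|S_j\cap\{x\}|}\Bigr|.$$
Choose two fresh random subsets $S,S'\subseteq W$. Output $x$ if it is sensitive at both $A^S$ and $B^{S'}$.

Each ending uses $O(\log n)$ queries and $O(n\log n)$ time. The third reads a variable off a restriction that is close to a literal. Related uses of random restrictions occur in junta testing, for example in [6].

**Lemma 9.** *Let $L_i(x)$ be the sum over $t=0,\dots,T-1$ of the probability that the walk starts and Ending $i$, applied at time $t$, outputs $x$. Then*
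$$L_1(x)\le\tfrac34\mathrm{Inf}(x),\qquad L_2(x)\le\tfrac14\mathrm{Inf}(x),\qquad L_3(x)\le\tfrac32T\,\psi(\mathrm{Inf}(x)).$$

*Proof.* Lemma 5 bounds the visits by the weights. For each level $\ell$ and each of the $2^\ell$ strings $d$, we may therefore calculate with the distribution described after Definition 5.

For Ending 1, the number $u\,w(\Gamma)$ is the probability of obtaining $\Gamma$ from a state with this distribution and a random partition of its $W$. In that experiment each variable independently enters $P$ with probability $2^{-\ell-2}$ and $Q$ with the same probability. The chosen corner is uniform and independent of $(P,Q)$, because $A$ is uniform and independent of all the sets. Lemma 3 gives
$$L_1(x)\le\tfrac32\sum_{\ell\ge0}2^\ell\beta_{\ell+1}(x)\le\tfrac34\mathrm{Inf}(x).$$
For Ending 2 the corresponding probabilities are $2^{-\ell-3}$, so
$$L_2(x)\le\sum_{\ell\ge0}2^\ell\beta_{\ell+2}(x)\le\tfrac14\mathrm{Inf}(x).$$

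For Ending 3, let $F$ be the indicator that $x$ is sensitive. It is a function of the other $n-1$ variables, with mean $\mu=\mathrm{Inf}(x)$. We may assume $\mu>0$. To output $x$ we need $x\in W$ and $F(A^S)=F(B^{S'})=1$.

The first event has probability $2^{-\ell-1}$ and is independent of the choices for the other variables. Each other variable differs between $A^S$ and $B^{S'}$ independently with probability
$$\sum_{k=1}^{\ell}d_k2^{-k-1}+2^{-\ell-2}.$$
Outside $x$, the two instances are thus $\rho_d$-correlated, where
$$\rho_d=1-\sum_{k=1}^{\ell}d_k2^{-k}-2^{-\ell-1}.$$
As $d$ varies, $\rho_d$ runs through the midpoints of the dyadic intervals of length $2^{-\ell}$. By its Fourier expression, $\mathrm{Stab}_\rho(F)$ is convex on $[0,1]$. So level $\ell$ contributes at most
$$2^{-\ell-1}\sum_d\mathrm{Stab}_{\rho_d}(F)\le\tfrac12\int_0^1\mathrm{Stab}_\rho(F)\,d\rho.$$
By Lemma 7 and $2/(1+\rho)\ge1+(1-\rho)/2$, the integral is at most
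$$\mu\int_0^1\mu^{(1-\rho)/2}\,d\rho\le\mu\min\Bigl\{1,\frac2{\ln(1/\mu)}\Bigr\}\le3\psi(\mu).$$
Only the levels $0,\dots,T-1$ can occur, which proves the last bound. ∎

It remains to show that the endings succeed often. The next lemma says that where Endings 2 and 3 both perform badly, the walk has a constant chance of meeting an irregular cell or reversing its direction.

**Lemma 10.** *Every positive state has at least one of the following properties.*

1. *With probability at least $\eta$, Step produces an irregular cell or a negative state.*
2. *Ending 2 outputs a variable with probability at least $\eta/8$.*
3. *Ending 3 outputs a variable with probability at least $1/2$.*

*Proof.* Suppose that properties 1 and 2 fail. For $S\subseteq W$ put $G(S)=(-1)^{f(A^S)}$ and $H(S)=(-1)^{f(B^S)}$.

With probability greater than $1-\eta$, Step chooses a regular cell and leaves it through a positive lower member. By Lemma 4 we then have $G(P)=H(P)=-G(W-P)$. Both $P$ and $W-P$ are uniform subsets of $W$. Therefore
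$$\mathrm{Prob}\{G\ne H\}\le\eta,\qquad|\hat G(\emptyset)|\le\eta.$$

Now take $S,P,Q$ as in Ending 2. Their distribution is unchanged when $K$ is replaced by another corner of its square. So the probability of a turn is at least a quarter of the probability that the square is irregular. By Lemma 1 and the failure of property 2, the square is irregular with probability less than $\eta$. The quantity
$$D=\tfrac14\bigl(G(S)-G(S\triangle P)-G(S\triangle Q)+G(S\triangle P\triangle Q)\bigr)$$
vanishes on regular squares and satisfies $|D|\le1$. By Parseval's identity,
$$\eta\ge\mathrm E[D^2]=\sum_R\hat G(R)^2\,\mathrm{Prob}\{|R\cap P|\text{ and }|R\cap Q|\text{ are both odd}\}.$$
For nonempty $R$ the probability in this sum is $(1-2^{1-|R|})/4$, which is at least $1/8$ when $|R|\ge2$. It follows that
$$\sum_{|R|=1}\hat G(R)^2\ge1-\eta^2-8\eta\ge1-9\eta.$$

By Lemma 8, $G$ differs from a literal of some variable $x$ on at most 1% of the sets. Then $H$ differs from that literal on at most 2%. In particular, $|\hat G(\{x\})|\ge0.98$ and $|\hat G(\{y\})|\le0.02$ for $y\ne x$.

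By Hoeffding's inequality, all the empirical coefficients in Ending 3 are within $0.4$ of their means, except with probability at most $2n\exp(-0.08m_0)\le1/4$. When they are, $x$ is selected. The two sensitivity tests then fail with total probability at most $0.02+0.04$. Since $0.75\cdot0.94>1/2$, property 3 holds. ∎

We now combine the walk and the endings.

```
Procedure FindInf
  Input: Integers n and T.
  Output: A variable, or nothing.
  Draw two random examples (A,f(A)) and (A',f(A')).
  If f(A) = f(A') then stop with no output.
  Let W_0 be the set of variables on which A and A' differ.
  Set σ := (A; W_0).
  Choose t from {0,...,T−1} and i from {1,2,3} uniformly at random.
  Do t times
    Replace σ by the state that Step produces from it.
  EndDo
  Apply Ending i to σ.
EndProc
```

**Theorem 1.** *Let $T\ge4/\eta$ be an integer. FindInf uses two uniform random examples, $O(T+\log n)$ membership queries and $O(n(T+\log n))$ time. It asks no query unless the examples form a witness. Given that they do, it outputs a variable with probability at least $\gamma$. For every variable $x$, the unconditional output probability satisfies*
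$$\mathrm{Prob}\{\text{FindInf outputs }x\}\le\frac{\mathrm{Inf}(x)}T+\psi(\mathrm{Inf}(x)).$$

*Proof.* The resource bounds follow from the descriptions above. The initial state is distributed according to its weight. So Lemma 9 bounds the probability of outputting $x$ by
$$\frac{L_1(x)+L_2(x)+L_3(x)}{3T}\le\frac{\mathrm{Inf}(x)}{3T}+\frac{\psi(\mathrm{Inf}(x))}2.$$

Now condition on the examples forming a witness, and consider the first $T$ steps of the walk. Let $N$ be the expected number of $t<T$ with $\Gamma_t$ irregular. Let $M_i$ be the expected number of $t<T$ at which $\sigma_t$ is positive and has property $i$ of Lemma 10. Lemmas 6 and 10 give
$$M_1+M_2+M_3\ge T/2,\qquad \eta M_1\le N+(N+1).$$
Since $T\ge4/\eta$, we obtain $2N/\eta+M_2+M_3\ge T/4$.

At an irregular cell, Ending 1 chooses a turn with probability at least $1/8$, and so gives an output with probability at least $1/16$. Hence FindInf gives an output with probability at least
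$$\frac1{3T}\Bigl(\frac N{16}+\frac{\eta M_2}8+\frac{M_3}2\Bigr)\ge\frac{\eta}{96T}\Bigl(\frac{2N}\eta+M_2+M_3\Bigr)\ge\gamma.\qquad∎$$

Repetition makes both standard forms of the Kahn–Kalai–Linial theorem constructive.

**Theorem 2.** *Put $T=\lceil\max\{4/\eta,\log n\}\rceil$ and repeat FindInf until it outputs a variable $x$. In expectation this takes $O(1/v)$ uniform random examples, $O(\log n)$ membership queries and $O(n\log n+n/v)$ time. For every $0<\delta<1$, each of the following holds with probability at least $1-\delta$.*

1. *If $f$ has at most $r$ relevant variables, where $2\le r\le n$, then*
$$\mathrm{Inf}(x)\ge\frac{\gamma\delta v}{4}\cdot\frac{\log r}{r}.$$
2. *In terms of the total influence, $\mathrm{Inf}(x)\ge2^{-6I/(\gamma\delta v)}$.*

*The algorithm needs to know none of $r$, $v$, $I$ and $\delta$.*

*Proof.* The expected number of runs is at most $1/(\gamma v)$. The expected number of runs that ask queries is at most $1/\gamma$. This gives the resource bounds. By Theorem 1, the probability $\pi(x)$ that the final output is $x$ satisfies
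$$\pi(x)\le\frac1{\gamma v}\Bigl(\frac{\mathrm{Inf}(x)}T+\psi(\mathrm{Inf}(x))\Bigr).\tag{1}$$
In particular, an irrelevant variable is never output.

For part 1, let $\theta$ be the stated threshold. Then $\theta\le r^{-1/2}$, so $\ln(1/\theta)\ge\frac13\log r$. Also $T\ge\log r$. By (1), the relevant variables of influence below $\theta$ have total probability at most
$$\frac{r\theta}{\gamma v}\cdot\frac4{\log r}=\delta.$$

For part 2, put $\Lambda=2I/(\gamma\delta v)$ and $\theta=8^{-\Lambda}$. By (1), the variables of influence below $\theta$ have total probability at most
$$\frac1{\gamma v}\Bigl(\frac{\min\{I,n\theta\}}T+\frac I\Lambda\Bigr).$$
The second term in parentheses equals $\gamma\delta v/2$. If $T\ge\Lambda$, the first is no larger.

Otherwise $n\le2^T<2^\Lambda$. Let $\alpha\le1/2$ be the probability of the rarer label, so that $\alpha\le v\le2\alpha$. The edge-isoperimetric inequality $I\ge2\alpha\log(1/\alpha)$ (see [13, Section 2.3]) gives $I/v\ge\max\{1,\log(1/v)\}$. Thus $2^{-\Lambda}\le v$ and $2^{-\Lambda}\le1/\Lambda\le\gamma\delta/2$. Consequently $n\theta\le4^{-\Lambda}\le\gamma\delta v/2$, as required. ∎

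For a worst-case query bound, take $\delta=1/20$ and abort when the number of queries exceeds twenty times the bound on its expectation. By Markov's inequality, part 1 then holds with probability at least $0.9$. For balanced targets the random examples can be simulated by an expected $O(1)$ further queries, so membership queries alone suffice.

## 5 Changing the Distribution and Building Coalitions

This section gives two consequences of inequality (1). The first uses the binary encoding of Bourgain, Kahn, Kalai, Katznelson and Linial [3]. For a distribution $\mathcal D$, define $\mathrm{Inf}_{\mathcal D}(x)$ and $v_{\mathcal D}$ as before, with random instances drawn from $\mathcal D$.

**Theorem 3.** *Let $\mathcal D$ be a known product distribution on $\{0,1\}^n$ whose marginal probabilities are multiples of $2^{-\kappa}$ for an integer $\kappa\ge1$. Suppose that $v_{\mathcal D}>0$ and that $f$ has at most $r$ relevant variables, where $2\le r\le n$. An expected $O(1/v_{\mathcal D})$ random examples and $O(\log(n\kappa))$ membership queries produce a variable $x$ such that, for every $0<\delta<1$,*
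$$\mathrm{Prob}\Bigl\{\mathrm{Inf}_{\mathcal D}(x)\ge\frac{\gamma\delta v_{\mathcal D}}8\cdot\frac{\log r}r\Bigr\}\ge1-\delta.$$

*Proof.* Replace each variable $x$ by a block of $\kappa$ fair bits. Set $x=1$ when the number written in its block is less than $2^\kappa\mathrm{Prob}_{\mathcal D}\{x=1\}$. This defines a target on $n\kappa$ bits whose witness probability is $v_{\mathcal D}$. A query to it costs one query to $f$. An example from $\mathcal D$ becomes a uniform example when each block is drawn uniformly among the encodings of its value.

The threshold test is nonconstant on at most one of the intervals determined by the first $j-1$ bits of a block. Hence the $j$th bit in the block of $x$ has influence at most $2^{1-j}\mathrm{Inf}_{\mathcal D}(x)$.

Run the algorithm of Theorem 2 on the new target, and output the variable whose block contains the bit found. The function $\psi$ is increasing and satisfies $\psi(a\mu)\le a\psi(\mu)$ for $0\le a\le1$. Summing (1) over a block therefore gives (1) for $\mathcal D$, with an extra factor 2. The proof of part 1 of Theorem 2 now applies. ∎

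Influences were introduced for collective coin flipping [1]. The main application in [12] is that $O(n/\log n)$ players can control a balanced outcome. The proof repeatedly recruits an influential variable. For monotone targets we can carry it out with linearly many queries.

**Theorem 4.** *Let $0<\varepsilon<1/2$, and let $f$ be monotone with $\mathrm{Prob}\{f=1\}\ge\varepsilon$ under the uniform distribution. With $O(n/\varepsilon^2)$ membership queries, one can find a set $V$ of $O(n/(\varepsilon^2\log n))$ variables such that, with probability at least $2/3$, fixing $V$ to 1 makes $\mathrm{Prob}\{f=1\}\ge1-\varepsilon$.*

*Proof.* Start with $V=\emptyset$. In each round, run FindInf once on the target obtained by fixing $V$ to 1, still viewed as a function of $n$ variables. Use $T$ from Theorem 2 and simulate the two examples by queries. Add the output, if any, to $V$. By monotonicity, adding a variable raises the mean of the current target by half the current influence of that variable.

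While this mean is at most $1-\varepsilon$, the witness probability is at least $2\varepsilon(1-\varepsilon)\ge\varepsilon$. Apply Theorems 1 and 2 with $\delta=1/2$ and $r=n$. With probability at least $\gamma\varepsilon/2$, the round finds a variable of influence at least $\gamma\varepsilon\log n/(8n)$. So the expected increase of the mean is at least
$$\Delta=\frac{\gamma^2\varepsilon^2\log n}{32n}.$$
The total increase is at most 1. Hence the expected number of rounds that begin with mean at most $1-\varepsilon$ is at most $1/\Delta$. By Markov's inequality, $\lceil3/\Delta\rceil$ rounds suffice with probability at least $2/3$. Each round uses $O(\log n)$ queries and adds at most one variable. ∎

## 6 Bounding What Queries Can Find

This section shows that, for balanced targets, neither the cost nor the guarantee $\Omega(\log n/n)$ can be improved by more than a constant factor. Here the *cost* of an algorithm is its worst-case number of examples and queries together.

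We use the tribes functions of Ben-Or and Linial [1] (see [13, Section 4.2]), padded with irrelevant variables if necessary. For all large $m$ they give a balanced monotone function $g_m$ of $m$ variables whose influences are all $O(\log m/m)$. Hiding influence in a small set of instances is a device also used in [14].

**Theorem 5.** *There is a constant $C_0$ such that the following hold under the uniform distribution for all large $n$.*

1. *An algorithm that finds a relevant variable of every balanced target with probability at least $1/2$ has cost at least $\log n-1$.*
2. *Let $2C_0\log n/n\le\theta\le1/8$. Suppose that, for every balanced target having a variable of influence at least $\theta$, an algorithm finds a variable of influence greater than $C_0\log n/n$ with probability at least $1/2$. Then its cost is at least $1/(8\theta)$.*

*In particular, finding a variable of influence at least $2C_0\log n/n$ costs $\Omega(n/\log n)$, even under the promise that one exists.*

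*Proof.* Let the cost be $q$. For part 1, take the target to be a uniformly chosen single variable. Once the coins and the instances in the examples are fixed, the labels allow at most $2^q$ outputs. The average success probability is thus at most $2^q/n$.

For part 2, place $g=g_{\lceil n/2\rceil}$ on the first half of the variables. Choose $C_0$ so that its influences are at most $C_0\log n/n$, and put $k=\lfloor\log(1/\theta)\rfloor$. Choose distinct random variables $y_0,\dots,y_k$ from the second half and a random $a\in\{0,1\}^k$. Define
$$f=\begin{cases}y_0&\text{if }(y_1,\dots,y_k)=a,\\ g&\text{otherwise.}\end{cases}$$
This target is balanced, and $\mathrm{Inf}(y_0)=2^{-k}\ge\theta$. Every acceptable output is one of $y_0,\dots,y_k$.

Fix the coins and the instances in the examples, and run the algorithm on $g$ for at most $q$ labels. Each instance in that run satisfies $(y_1,\dots,y_k)=a$ with probability $2^{-k}\le2\theta$. If none does, the run on $f$ is identical. The output of the run on $g$ is one of the $y_j$ with probability at most $(k+1)/\lfloor n/2\rfloor\le1/4$. So the average success probability is at most $2q\theta+1/4$, which forces $q\ge1/(8\theta)$. ∎

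Finally, BinSearch alone does not attain the Kahn–Kalai–Linial bound with any positive constant. We use the noise sensitivity of tribes: for fixed $0\le\rho<1$, the covariance of $g_m$ at two $\rho$-correlated instances tends to 0. By Benjamini, Kalai and Schramm [2], this holds for any sequence of Boolean functions whose sums of squared influences tend to 0.

**Theorem 6.** *For every $\alpha>0$ there are balanced monotone targets $f_n$ for which BinSearch, started from a uniformly random witness, outputs a variable of influence at least $\alpha\log n/n$ with probability tending to 0.*

*Proof.* Fix a set $V$ of $h$ variables, with $h$ even. Let $f_n$ be the majority of $V$, with ties decided by $g_{n-h}$ on the other variables. This function is balanced and monotone. Ties have probability $O(h^{-1/2})$. So for a large enough constant $h$ and all large $n$, every variable outside $V$ has influence below $\alpha\log n/n$.

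On a random path, $Z(0)$ and $Z(1/2)$ are independent, and they form a witness with probability at least $4/9$. It therefore suffices to show, for each $x\in V$, that the search of Lemma 2 on $(0,1/2]$ outputs $x$ with probability $o(1)$.

Condition on the bits of $Z$ and the times of the variables in $V$. Almost surely these times are distinct and none is a dyadic rational. The search can output $x$ only if $\tau(x)<1/2$ and $V$ is tied immediately to one side of $\tau(x)$. It also requires all dyadic subintervals of $(0,1/2]$ containing $\tau(x)$ to be crossing. Consecutive intervals share an endpoint, so all their left endpoints must have the same label, and so must all their right endpoints.

Infinitely many distinct endpoints lie in the tied period next to $\tau(x)$. Fix $k$ of them. Their labels are values of $g_{n-h}$ at instances whose pairwise correlations are fixed numbers in $[0,1)$. The average of these labels has mean in $[1/3,2/3]$ and variance at most $1/(4k)+o(1)$. By Chebyshev's inequality, they are all equal with probability at most $9/(4k)+o(1)$. Since $k$ is arbitrary, the conditional probability of outputting $x$ tends to 0. Dominated convergence completes the proof. ∎

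## References

1. M. Ben-Or and N. Linial. Collective coin flipping. *Advances in Computing Research*, 5, 1989.
2. I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90:5–43, 1999.
3. J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77:55–64, 1992.
4. D. Chakrabarty and C. Seshadhri. Adaptive Boolean monotonicity testing in total influence time. arXiv:1801.02816, 2018.
5. D. Cordero-Erausquin and M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*, volume 2050 of *Lecture Notes in Mathematics*, 2012.
6. A. De, E. Mossel, and J. Neeman. Junta correlation is testable. In *Proc. 60th FOCS*, 2019. arXiv:1904.04216.
7. U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.
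8. E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29(3):427–437, 2002.
9. A. M. Garsia and S. C. Milne. A Rogers–Ramanujan bijection. *Journal of Combinatorial Theory, Series A*, 31:289–339, 1981.
10. D. Guijarro, J. Tarui, and T. Tsukiji. Finding relevant variables in PAC model with membership queries. In *Proc. 10th International Conference on Algorithmic Learning Theory*, 1999.
11. V. Iyer, A. Tal, and M. Whitmeyer. Junta distance approximation with sub-exponential queries. arXiv:2106.00287, 2021.
12. J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *Proc. 29th FOCS*, pages 68–80, 1988.
13. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
14. D. Ron, R. Rubinfeld, M. Safra, and O. Weinstein. Approximating the influence of a monotone Boolean function in $O(\sqrt n)$ query complexity. arXiv:1101.5345, 2011.
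15. M. Talagrand. On Russo's approximate zero-one law. *Annals of Probability*, 22(3):1576–1587, 1994.
16. Testing and estimating the maximum influence of Boolean functions. Preprint, arXiv:2612.48966.
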